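\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\cC{\mathcal C}
\def\cF{\mathcal F}
\def\cX{\mathcal X}
\def\wt{\widetilde}
\def\ua{\uparrow}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\LARGE\bf An Elementary Proof of Schied's Theorem\\ on Optimal Order Execution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{Schied} minimized the cost-risk criterion of \cite{GatheralSchied} in the Almgren--Chriss model with linear price impact, for every unaffected price process that is a semimartingale with square-integrable running supremum. We give a short proof of the full theorem: existence, uniqueness, and the formulas for the optimal strategy and the minimal cost. The proof consists of two applications of the ordinary product rule along each path, followed by one conditional expectation. The identity that yields optimality also shows that the candidate strategy is admissible. No stochastic verification argument or localization is needed, and the cases with and without a quadratic inventory term are treated together. One further inequality extends the result to adapted c\`adl\`ag prices in $L^2(dt\otimes\bP)$, which need not be semimartingales.
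\end{abstract}

\section{Introduction}

The theorem considered in this paper belongs both to finance and to stochastic control.

As a result in finance, it concerns the liquidation of a large position under linear price impact, a subject that goes back to \cite{BertsimasLo} and \cite{AlmgrenChriss}. For a criterion that combines expected costs with a running risk charge, \cite{GatheralSchied} found the optimal strategy when the unaffected price is a geometric Brownian motion. The main theorem of \cite{Schied}, Theorem~2 there, solves the problem for every semimartingale with square-integrable running supremum. It implies that the Gatheral--Schied strategy is optimal for all martingales in this class.

As a result in stochastic control, it solves a non-Markovian linear-quadratic problem with a terminal constraint. The constraint makes the feedback coefficient explode at the time horizon. Much of the original proof is spent on controlling stochastic integrals and the candidate strategy near this singularity.

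We prove the theorem without differentiating any conditional expectation. We pass to a new control variable, in which the cost of each path is a constant plus the integral of a quadratic polynomial. The coefficient of the linear term depends on the future, but in expectation it can be replaced by its conditional mean. The polynomial is then minimized pointwise. The explosion of the feedback coefficient now helps, since it forces the candidate to reach zero at the horizon.

The change of variables is classical in the calculus of variations, and the formulas to be proved are Schied's. What we contribute is the short route to them. Section~\ref{Background} formulates the problem and discusses earlier proofs and the ideas we borrow. Section~\ref{Results} states the results. Section~\ref{Heuristics} motivates the change of variables and is not used afterwards. Section~\ref{Proofs} contains the proofs.

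\section{Background and problem formulation}\label{Background}

Fix $T>0$, $X\in\bR$, $\eta>0$, and $\gamma,\wt\lambda\ge0$, and put
$$\lambda:=\wt\lambda/\eta,\qquad \nu:=\sqrt{\wt\lambda\gamma/\eta}.$$
We work on a filtered probability space $(\Omega,\cF,(\cF_t),\bP)$ under the usual conditions, with $\cF_0$ trivial. Except in Proposition~\ref{L2Prop}, the unaffected price $S^0$ is a c\`adl\`ag semimartingale with initial value $S_0$ and
\begin{equation}\label{SInt}
\bE\Big[\sup_{0\le t\le T}|S^0_t|^2\Big]<\infty.
\end{equation}
The class $\cX(T,X)$ of admissible strategies consists of the adapted, absolutely continuous processes $x$ with
$$x_0=X,\qquad x_T=0,\qquad \bE\Big[\int_0^T\dot x_t^2\,dt\Big]<\infty.$$
We take a progressively measurable version of $\dot x$ and identify indistinguishable strategies. Trades are executed at the price $S^0_t+\eta\dot x_t+\gamma(x_t-X)$, so that a strategy costs
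$$\cC(x):=\int_0^T\big(S^0_t+\eta\dot x_t+\gamma(x_t-X)\big)\dot x_t\,dt.$$

\begin{description}
\item[Problem:] Among all $x\in\cX(T,X)$, minimize
$$J(x):=\bE\Big[\cC(x)+\int_0^T\wt\lambda x_t(S^0_t+\gamma x_t)\,dt\Big].$$
\end{description}

This problem and its close relatives have been solved in several ways.
\begin{itemize}
\item \cite{Schied} guesses the value process and verifies it by stochastic calculus. This takes two auxiliary martingales, a localization, and an integrable bound on the value process. Admissibility of the candidate comes from the logarithmic asymptotics of an explicit integral, and the case $\nu=0$ from a limit argument.
\item \cite{BankSonerVoss} treat a related tracking problem with a terminal constraint. They turn its first-order condition into a linear forward-backward stochastic differential equation, which they solve. \cite{BelakMuhleKarbeOu} adapt this method to liquidation with $\mathcal H^2$-semimartingale prices, with a finite terminal penalty in place of the constraint.
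\item \cite{AnkirchnerKruse} and \cite{BankVoss} allow random cost coefficients, which we do not. They rely on backward stochastic differential equations with singular terminal conditions.
\item The simplest earlier argument known to us is that of \cite{DolinskyGreenstein}. It applies to c\`adl\`ag prices in $L^2(dt\otimes\bP)$, but has no quadratic inventory term and so corresponds to $\nu=0$. It is built on a singular stochastic integral $\int_0^t(T-s)^{-1}\,dM_s$, which is handled by truncation at $T-1/n$, quadratic covariation, the It\^o isometry, and Fubini's theorem for stochastic integrals.
\end{itemize}

The proof below covers all $\nu\ge0$ and needs none of these devices. Stochastic integrals occur only when we translate our formulas into those of \cite{Schied}. The one fact we use from martingale theory is that martingales have c\`adl\`ag versions.

We do borrow three ideas. The coefficient $k$, the process $H$, and the square in \eqref{Gap} below all appear in Schied's verification argument. Completing a square by means of a solution of the Riccati equation is the Legendre--Jacobi treatment of the second variation; see \citet[Chapter 5]{GelfandFomin}. Factorizing a quadratic cost causally and then conditioning is the Wiener--Hopf principle. \cite{Smerlak} applies it to stationary trading problems, and discusses finite windows and liquidation in an appendix.

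\section{Main results}\label{Results}

We begin with the reduction of $J$ that is also used by \cite{Schied}. Let
\begin{equation}\label{YEq}
Y_t:=-\frac1\eta(S^0_t-S_0)+\lambda\int_0^tS^0_s\,ds
\end{equation}
and
\begin{equation}\label{FEq}
F(x):=\bE\Big[\int_0^T\big(\dot x_t^2+\nu^2x_t^2-Y_t\dot x_t\big)\,dt\Big].
\end{equation}

\begin{proposition}\label{ReductionProp}
Under \eqref{SInt}, both $J(x)$ and $F(x)$ are finite for all $x\in\cX(T,X)$, and
$$J(x)=\frac\gamma2X^2-XS_0+\eta F(x).$$
\end{proposition}

To minimize $F$, we may let $Y$ be any c\`adl\`ag semimartingale with
\begin{equation}\label{YInt}
Y_0=0\qquad\text{and}\qquad\bE\Big[\sup_{0\le t\le T}|Y_t|^2\Big]<\infty.
\end{equation}
The process \eqref{YEq} has these properties by \eqref{SInt}. For $0\le t<T$ define
$$\varphi_t:=\begin{cases}\sinh(\nu(T-t)),&\nu>0,\\ T-t,&\nu=0,\end{cases}
\qquad
k_t:=-\frac{\dot\varphi_t}{\varphi_t}=\begin{cases}\nu\coth(\nu(T-t)),&\nu>0,\\ 1/(T-t),&\nu=0,\end{cases}$$
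let $\varphi_T:=0$, and put
\begin{equation}\label{RHEq}
R_t:=-\frac1{\varphi_t}\int_t^T\dot\varphi_sY_s\,ds,\qquad H_t:=\bE[\,R_t\,|\,\cF_t\,]-Y_t.
\end{equation}
Thus $R_t$ is a weighted average of the future values of $Y$. The process $\varphi_t\bE[R_t|\cF_t]$ is the sum of a martingale and the continuous process $\int_0^t\dot\varphi_sY_s\,ds$. We can therefore take $H$ to be c\`adl\`ag on $[0,T)$. Integration by parts gives the expressions used by \cite{Schied}:
\begin{equation}\label{Translation}
-\int_0^TY_t\dot x_t\,dt=\int_0^Tx_t\,dY_t,\qquad
H_t=\frac1{\varphi_t}\bE\Big[\int_{(t,T]}\varphi_s\,dY_s\,\Big|\,\cF_t\Big].
\end{equation}

\begin{theorem}[\citealp{Schied}]\label{MainThm}
Let $\nu\ge0$, and let $Y$ be a c\`adl\`ag semimartingale satisfying \eqref{YInt}. Then $F$ has a unique minimizer in $\cX(T,X)$, namely
\begin{equation}\label{xStar}
x^*_t=\varphi_t\bigg[\frac X{\varphi_0}-\frac12\int_0^t\frac{H_s}{\varphi_s}\,ds\bigg]\quad\text{for $t<T$},\qquad x^*_T=0.
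\end{equation}
The minimal value is
\begin{equation}\label{Value}
V:=k_0X^2+XH_0-\frac14\bE\Big[\int_0^TH_t^2\,dt\Big],
\end{equation}
and every $x\in\cX(T,X)$ satisfies
\begin{equation}\label{Gap}
F(x)=V+\bE\Big[\int_0^T\Big(\dot x_t+k_tx_t+\frac12H_t\Big)^2dt\Big].
\end{equation}
In particular, if $S^0$ is a c\`adl\`ag semimartingale satisfying \eqref{SInt} and $Y$ is given by \eqref{YEq}, then $x^*$ is the unique minimizer of $J$ in $\cX(T,X)$, and
$$J(x^*)=\frac\gamma2X^2-XS_0+\eta V.$$
\end{theorem}

Inserting \eqref{Translation} and the two forms of $\varphi$ into \eqref{xStar} and \eqref{Value} gives the four formulas of \citet[Theorem 2]{Schied}. The choice $\wt\lambda=0$ solves the problem of minimizing $\bE[\cC(x)]$. The robustness result of that paper is another special case.

\begin{corollary}[\citealp{Schied}]\label{MartCor}
If $S^0$ is a c\`adl\`ag martingale satisfying \eqref{SInt} and $Y$ is given by \eqref{YEq}, then
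$$H_t=\frac\lambda\nu\tanh\Big(\frac{\nu(T-t)}2\Big)S^0_t\quad\text{if $\nu>0$},\qquad H_t=\frac\lambda2(T-t)S^0_t\quad\text{if $\nu=0$}.$$
Hence the optimal strategy is a function of the price path that does not depend on the law of $S^0$. For $\nu>0$ and $\nu=0$, respectively, it is
\begin{align*}
x^*_t&=\sinh(\nu(T-t))\bigg[\frac X{\sinh(\nu T)}-\frac\lambda{2\nu}\int_0^t\frac{S^0_s\,ds}{1+\cosh(\nu(T-s))}\bigg],\\
x^*_t&=\frac{T-t}T\bigg[X-\frac{\lambda T}4\int_0^tS^0_s\,ds\bigg].
\end{align*}
\end{corollary}

\begin{remark}
A reader who compares formulas with the version of \cite{Schied} dated May 19, 2013, will find some minor differences. The theorems there print $\nu$ for $\nu^2=\wt\lambda\gamma/\eta$. The minimal cost for $\nu=0$ is stated for $\gamma=0$, without the term $\gamma X^2/2$. The minimal values in the martingale case lack the factors $\lambda$ and $\lambda^2$ that come from $H$. The corollary on expected costs takes $Y=S^0/\eta$, whereas \eqref{YEq} has the opposite sign.\hfill$\diamondsuit$
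\end{remark}

Definitions \eqref{FEq} and \eqref{RHEq} make sense without the semimartingale property. One additional inequality gives the theorem, for all $\nu\ge0$, under the assumption on prices made by \cite{DolinskyGreenstein}.

\begin{proposition}\label{L2Prop}
The conclusions of Theorem~\ref{MainThm} about $F$ hold for every adapted c\`adl\`ag process $Y$ on $[0,T]$ with $Y_0=0$ and $\bE[\int_0^TY_t^2\,dt]<\infty$, where $H$ is defined by \eqref{RHEq}. Its conclusions about $J$ hold for every adapted c\`adl\`ag process $S^0$ on $[0,T]$ with $\bE[\int_0^T(S^0_t)^2\,dt]<\infty$.
\end{proposition}

\section{Heuristic derivation of the change of variables}\label{Heuristics}

The quadratic part of $F$ belongs to the operator $-\partial_t^2+\nu^2$, and $\varphi$ is a positive element of its kernel on $[0,T)$ that vanishes at $T$. This gives the factorization
$$-\partial_t^2+\nu^2=(-\partial_t+k)(\partial_t+k),$$
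which suggests the control $u=\dot x+kx$. Both $x\mapsto u$ and its inverse are nonanticipative, so adaptedness is preserved. To write the linear part $\int x\,dY$ in terms of $u$, one solves the adjoint equation $-dZ+kZ\,dt=dY$ backward along each path. The solution is $Z=R-Y$. Up to boundary terms, the cost should then be $\int(u^2+uZ)\,dt$, and the best adapted choice should be $u_t=-\frac12\bE[Z_t|\cF_t]$.

The process $Z$ anticipates the future and is as rough as $Y$. But $R=Z+Y$ is absolutely continuous on compact subsets of $[0,T)$, so the computation can be made rigorous with ordinary calculus.

\section{Proofs}\label{Proofs}

Every $x\in\cX(T,X)$ satisfies $x_t=-\int_t^T\dot x_s\,ds$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
x_t^2\le(T-t)\int_t^T\dot x_s^2\,ds.
\end{equation}
In particular, $x$ and $\dot x$ both belong to $L^2:=L^2([0,T]\times\Omega,\,dt\otimes\bP)$.

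\bigskip\noindent{\bf Proof of Proposition \ref{ReductionProp}:}
Since $x$, $\dot x$, $S^0$, and $Y$ belong to $L^2$, both functionals are finite. We have $\int_0^T(x_t-X)\dot x_t\,dt=X^2/2$. An ordinary integration by parts in the second term of \eqref{YEq} gives
$$-\eta\int_0^TY_t\dot x_t\,dt=XS_0+\int_0^TS^0_t\dot x_t\,dt+\wt\lambda\int_0^TS^0_tx_t\,dt.$$
Inserting these two identities and $\wt\lambda\gamma=\eta\nu^2$ into $J$ proves the claim.\qed

\bigskip\noindent{\bf Proof of Theorem \ref{MainThm}:}
Let $Z:=R-Y$, so that $H_t=\bE[Z_t|\cF_t]$. Since $-\dot\varphi_s/\varphi_t$ is a probability density in $s\in[t,T]$, we have $|R_t|\le\sup_s|Y_s|$. Thus $R$ has bounded paths, $Z\in L^2$ by \eqref{YInt}, and $H\in L^2$ by Jensen's inequality. The definitions of $k$ and $R$ give
$$\dot k=k^2-\nu^2,\qquad \lim_{t\ua T}(T-t)k_t=1,\qquad \dot R=kZ\quad\text{a.e.}$$

\medskip\noindent\emph{Step 1: Two identities along each path.}
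Let $x$ be a function with $x_0=X$ that is absolutely continuous, with square-integrable derivative, on $[0,t]$ for each $t<T$. Put
\begin{equation}\label{uEq}
u:=\dot x+kx=\varphi\,\frac d{dt}\Big(\frac x\varphi\Big).
\end{equation}
By the product rule, almost everywhere,
\begin{align*}
\frac d{dt}(kx^2)&=(k^2-\nu^2)x^2+2kx\dot x=u^2-\dot x^2-\nu^2x^2,\\
\frac d{dt}(xR)&=\dot x(Z+Y)+kxZ=uZ+Y\dot x.
\end{align*}
Hence, for $t<T$,
\begin{align}
\int_0^t(\dot x_s^2+\nu^2x_s^2)\,ds+k_tx_t^2&=k_0X^2+\int_0^tu_s^2\,ds,\label{Quad}\\
-\int_0^tY_s\dot x_s\,ds+x_tR_t&=XR_0+\int_0^tu_sZ_s\,ds.\label{Lin}
\end{align}

\medskip\noindent\emph{Step 2: Admissibility.}
The process $x^*$ is adapted and starts at $X$. Step~1 applies to its paths, because $H$ is c\`adl\`ag on $[0,T)$, and \eqref{uEq} gives $u=-H/2$. So the left-hand side of \eqref{Quad} is at most
$$k_0X^2+\frac14\int_0^TH_s^2\,ds,$$
an integrable random variable that does not depend on $t$. It follows that $\dot x^*\in L^2$. Since $k_t\to\infty$, it also follows that $x^*_t\to0$ a.s.\ as $t\ua T$. Thus $x^*\in\cX(T,X)$.

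\medskip\noindent\emph{Step 3: Optimality and uniqueness.}
Let $x\in\cX(T,X)$, and let $t\ua T$. Then $k_tx_t^2\to0$ by \eqref{CS}, and $x_tR_t\to0$ because $R$ is bounded. Now \eqref{Quad} shows that $u\in L^2$, and adding \eqref{Quad} and \eqref{Lin} gives
$$\int_0^T\big(\dot x_t^2+\nu^2x_t^2-Y_t\dot x_t\big)\,dt=k_0X^2+XR_0+\int_0^T(u_t^2+u_tZ_t)\,dt\qquad\text{a.s.}$$
We take expectations and use Fubini's theorem. Since $u_t$ is $\cF_t$-measurable, $\bE[u_tZ_t]=\bE[u_tH_t]$ for almost every $t$. Also $\bE[R_0]=H_0$, as $Y_0=0$. Therefore
$$F(x)=k_0X^2+XH_0+\bE\Big[\int_0^T(u_t^2+u_tH_t)\,dt\Big]=V+\bE\Big[\int_0^T\Big(u_t+\frac12H_t\Big)^2dt\Big],$$
which is \eqref{Gap}. The last expectation vanishes if and only if $u=-H/2$ holds $dt\otimes\bP$-a.e. By \eqref{uEq} and $x_0=X$, this is equivalent to $x=x^*$. The assertions about $J$ follow from Proposition~\ref{ReductionProp}.\qed

\bigskip\noindent{\bf Proof of Corollary \ref{MartCor}:}
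For $s\ge t$, the martingale property gives $\bE[Y_s-Y_t|\cF_t]=\lambda(s-t)S^0_t$. Hence
$$H_t=-\frac{\lambda S^0_t}{\varphi_t}\int_t^T\dot\varphi_s(s-t)\,ds=\frac{\lambda S^0_t}{\varphi_t}\int_t^T\varphi_s\,ds.$$
By right-continuity this holds a.s.\ for all $t<T$ simultaneously. Evaluating the integral gives the formulas for $H$. Those for $x^*$ follow from \eqref{xStar} and $\tanh(a/2)/\sinh a=1/(1+\cosh a)$.\qed

\bigskip\noindent{\bf Proof of Proposition \ref{L2Prop}:}
Each $R_t$ is square-integrable by the Cauchy--Schwarz inequality, so $H$ is well defined and has a c\`adl\`ag version as before. For almost every $t$, the variable $Y_t$ is square-integrable and $H_t=\bE[Z_t|\cF_t]$. The paths of $Y$ are c\`adl\`ag on $[0,T]$ and hence bounded, and so are those of $R$. The proof of Theorem~\ref{MainThm} therefore applies unchanged once we know that $Z\in L^2$.

This follows from an inequality of Hardy type. Since $Y=R-Z$,
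$$\frac d{dt}\Big(\frac{R^2}k\Big)=2RZ-R^2+\frac{\nu^2R^2}{k^2}\ge Z^2-Y^2\qquad\text{a.e.}$$
Integrating over $[0,t]$ and using $R_t^2/k_t\to0$ as $t\ua T$, we obtain $\int_0^TZ_t^2\,dt\le\int_0^TY_t^2\,dt$ along each path. Thus $Z\in L^2$.

Finally, if $S^0$ is adapted, c\`adl\`ag, and in $L^2$, then so is the process \eqref{YEq}, and the proof of Proposition~\ref{ReductionProp} uses nothing more.\qed

\begin{thebibliography}{99}

\bibitem[Almgren and Chriss(2001)]{AlmgrenChriss}
Almgren, R. and Chriss, N. (2001). Optimal execution of portfolio transactions. \emph{Journal of Risk} 3, 5--39.

\bibitem[Ankirchner and Kruse(2015)]{AnkirchnerKruse}
Ankirchner, S. and Kruse, T. (2015). Optimal position targeting with stochastic linear-quadratic costs. \emph{Banach Center Publications} 104, 9--24.

\bibitem[Bank et~al.(2017)]{BankSonerVoss}
Bank, P., Soner, H.~M. and Vo{\ss}, M. (2017). Hedging with temporary price impact. \emph{Mathematics and Financial Economics} 11, 215--239.

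\bibitem[Bank and Vo{\ss}(2016)]{BankVoss}
Bank, P. and Vo{\ss}, M. (2016). Linear quadratic stochastic control problems with stochastic terminal constraint. arXiv:1611.06830.

\bibitem[Belak et~al.(2018)]{BelakMuhleKarbeOu}
Belak, C., Muhle-Karbe, J. and Ou, K. (2018). Optimal trading with general signals and liquidation in target zone models. arXiv:1808.00515.

\bibitem[Bertsimas and Lo(1998)]{BertsimasLo}
Bertsimas, D. and Lo, A.~W. (1998). Optimal control of execution costs. \emph{Journal of Financial Markets} 1, 1--50.

\bibitem[Dolinsky and Greenstein(2024)]{DolinskyGreenstein}
Dolinsky, Y. and Greenstein, D. (2024). A note on optimal liquidation with linear price impact. arXiv:2402.14100.

\bibitem[Gatheral and Schied(2011)]{GatheralSchied}
Gatheral, J. and Schied, A. (2011). Optimal trade execution under geometric Brownian motion in the Almgren and Chriss framework. \emph{International Journal of Theoretical and Applied Finance} 14, 353--368.

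\bibitem[Gelfand and Fomin(1963)]{GelfandFomin}
Gelfand, I.~M. and Fomin, S.~V. (1963). \emph{Calculus of Variations}. Prentice-Hall, Englewood Cliffs.

\bibitem[Schied(2013)]{Schied}
Schied, A. (2013). Robust strategies for optimal order execution in the Almgren--Chriss framework. \emph{Applied Mathematical Finance} 20, 264--286. arXiv:1204.2717.

\bibitem[Smerlak(2026)]{Smerlak}
Smerlak, M. (2026). Optimal trading filters and the value of predictive signals. arXiv:2610.24558.

\end{thebibliography}

\end{document}
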